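# On State-by-State Retirement in Robust Arm-Acquiring Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the robust arm-acquiring bandit problem, a player operates one project at each stage, new projects arrive, and an adversary distorts the transition probabilities at the price of a relative entropy penalty. The player may retire at any time for a fixed reward. The main theorem of Yu (2014) states that some optimal policy is of state-by-state retirement type. In this paper we give a short proof of that theorem. It rests on one inequality: the excess $W$ of the value over the retirement reward satisfies $W(n)\le W(a)+W(b)$ whenever the collections of projects $a$ and $b$ together cover $n$. It follows that every policy that is greedy for the Bellman equation, and retires when indifferent, has the required form. No auxiliary bandit problem, induction on the horizon or variational formula is needed.

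## 1 Introduction

### 1.1 Retirement in Bandit Problems

Gittins [5] solved the discounted multi-armed bandit problem by attaching an index to each project. Whittle [10] reproved this result by offering the player a retirement reward $M$, and in [11] extended the method to *arm-acquiring* bandits, in which new projects keep arriving.

A weaker property than the optimality of an index rule is that the decision to abandon a project can be made by looking at that project alone. Bertsekas [1] proves the existence of such an optimal *project-by-project retirement* policy by comparing three problems: the full problem, one project alone, and all the other projects. An induction along their three value iterations shows that the project adds no more to the value of the others than it earns above $M$ by itself.

In *robust* bandit problems an adversary, called nature, chooses the transition probabilities. Caro and Das Gupta [3] and Kim and Lim [7] showed that the Gittins index policy need not be optimal in this setting, but that project-by-project retirement remains optimal. Cohen and Treetanthiploet [4] obtained an index theorem under a relaxed notion of optimality.

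### 1.2 Robust Arm-Acquiring Bandit Problem

Yu [12] combined robustness with arrivals and stated that there is an optimal *state-by-state retirement* policy [12, Theorem 4.1]. The argument there follows the three-problem outline, separating the projects in one state from all the others. Transitions and arrivals do not respect this separation, so the argument needs a second induction [12, Lemma 3.4]. Both inductions are carried out on the explicit solution of nature's minimization problem.

We use a single value function. Our Lemma 3.2 is a form of the inequality in Bertsekas [1], and the idea behind it belongs to that argument. The simplification comes from two observations.

First, we split the projects into two arbitrary groups, and give everything produced by a play to the group of the project played. This treats arrivals as offspring, as in the branching bandits of Weiss [9]. The other group stays frozen, so arrivals need no separate treatment. Allowing the groups to cover the projects, rather than partition them, gives monotonicity at the same time.

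Second, the policy need not be assembled from subproblems. One application of the lemma shows that a greedy policy only plays states that are worth playing alone.

The whole argument consists of Lemma 3.2 and the proof of Theorem 4.1. It starts from the Bellman equation, as the earlier arguments do, and we include the standard proof of that equation for completeness. Section 5 is not needed for the theorem. It puts the index in Gittins form, and shows that the particular index formula proposed in [12] needs a correction.

## 2 Formulation

### 2.1 Projects and Arrivals

We largely keep the notation of Yu [12]. Let $\mathbb{X}$ be a finite set of states. A *state vector* $n\in\mathbb{N}^{|\mathbb{X}|}$ lists the number $n(u)\ge 0$ of projects in each state $u$, and state vectors are compared coordinatewise. Let $e(u)$ be the vector consisting of one project in state $u$, and put
$$\mathbb{U}(n)=\{u:n(u)>0\},\qquad n^u=n(u)e(u).$$

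When a project in state $u\in\mathbb{U}(n)$ is played, it moves to a state $u'$ and a vector $w\in\mathbb{N}^{|\mathbb{X}|}$ of new projects arrives. The state vector becomes
$$n-e(u)+\xi,\qquad\text{where }\xi=e(u')+w. \tag{2.1}$$
The nominal law of $(u',w)$ is $\rho^u=\kappa^u\times q$, where $\kappa^u$ is the nominal transition probability and $q$ is the law of the arrivals.

### 2.2 The Game Against Nature

At each stage the player either retires and receives $M\in\mathbb{R}$, or plays a state $u\in\mathbb{U}(n)$. In the second case nature chooses the law $p$ of $(u',w)$ from a set $\mathscr{P}^u$, and the player receives
$$c(u,p)=r(u)+\theta^u I(p\,\|\,\rho^u). \tag{2.2}$$
Here $|r(u)|\le B$, $\theta^u>0$, and $I(p\,\|\,\rho)=\int\log(\mathrm{d}p/\mathrm{d}\rho)\,\mathrm{d}p$ is the relative entropy. We use only that $I\ge0$ and $I(\rho\,\|\,\rho)=0$.

The set $\mathscr{P}^u$ may be any set of laws $p\ll\rho^u$ that contains $\rho^u$. This covers both choices appearing in [12]: the laws $\nu\times q$ with $\nu\ll\kappa^u$, and all laws $p\ll\rho^u$.

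A policy $\pi$ of the player and a policy $\gamma$ of nature may depend on the history and may be randomized. Let $\tau\le\infty$ be the retirement time and $0<\alpha<1$ the discount factor, with $\alpha^\infty=0$. The expected total reward from $n$ and the *value function* are
$$J(n,\pi,\gamma)=\mathbb{E}\Big[\sum_{t<\tau}\alpha^t c(u_t,p_t)+\alpha^\tau M\Big],\qquad V(n)=\sup_\pi\inf_\gamma J(n,\pi,\gamma). \tag{2.3}$$
The expectation exists in $(-\infty,\infty]$ because $c$ is bounded below. A policy $\pi$ is *optimal* if it attains the supremum for every $n$.

## 3 Properties of the Value Function

We measure rewards relative to retirement by setting
$$W=V-M,\qquad \bar c(u,p)=c(u,p)-(1-\alpha)M.$$
For a bounded function $f$ of the state vector and $u\in\mathbb{U}(n)$, define the real number
$$Q^u(n,f)=\inf_{p\in\mathscr{P}^u}\Big\{\bar c(u,p)+\alpha\,\mathbb{E}_p\big[f(n-e(u)+\xi)\big]\Big\}. \tag{3.1}$$
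Let $h$ also be bounded, let $d$ be a constant, and let $u\in\mathbb{U}(n)\cap\mathbb{U}(a)$. Comparing the expressions in braces for each $p$ gives
$$f(n-e(u)+\xi)\le h(a-e(u)+\xi)+d\ \text{ for all }\xi
\quad\Longrightarrow\quad Q^u(n,f)\le Q^u(a,h)+\alpha d. \tag{3.2}$$

The following theorem is standard. Its proof goes back to Shapley [8] and Blackwell [2]; see Iyengar [6] for robust control.

**Theorem 3.1.** *The function $W$ is the unique bounded solution of the Bellman equation*
$$W(n)=\max\Big\{0,\ \max_{u\in\mathbb{U}(n)}Q^u(n,W)\Big\}. \tag{3.3}$$
*In particular $W\ge0$ and $W(\mathbf 0)=0$. Call a policy* greedy *if it retires when $W(n)=0$, and otherwise plays a state $u$ with $Q^u(n,W)=W(n)$. Greedy policies exist, and all of them are optimal.*

*Proof.* Let $T$ be the operator given by the right side of (3.3). Since $Q^u(n,0)=r(u)-(1-\alpha)M$, the function $T0$ is bounded. By (3.2) with $a=n$, the operator $T$ is an $\alpha$-contraction on bounded functions in the supremum norm. Let $f$ be its unique fixed point. For policies $\pi,\gamma$ and $n_0=n$, put
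$$J_k=\mathbb{E}\Big[\sum_{t<\min\{\tau,k\}}\alpha^t\bar c(u_t,p_t)+\alpha^kf(n_k)\mathbf 1_{\{\tau\ge k\}}\Big].$$
Then $J_0=f(n)$. Also $J_k\to J(n,\pi,\gamma)-M$, because $f$ is bounded, $\bar c$ is bounded below, and $(1-\alpha)\sum_{t<\tau}\alpha^t=1-\alpha^\tau$.

Condition on the history up to and including the choices at stage $k$. In passing from $J_k$ to $J_{k+1}$, the term $f(n_k)$ is replaced by $0$ if $\tau=k$, and by the expression in braces in (3.1), evaluated at $(n_k,u_k,p_k)$, if $\tau>k$.

If $\pi$ is greedy for $f$, the replacement is at least $f(n_k)$. Hence $J(n,\pi,\gamma)-M\ge f(n)$ for every $\gamma$. Such a policy exists because $\mathbb{U}(n)$ is finite.

If $\gamma$ always comes within $\varepsilon>0$ of the infimum in (3.1), the replacement is at most $f(n_k)+\varepsilon$. Hence $J(n,\pi,\gamma)-M\le f(n)+\varepsilon/(1-\alpha)$ for every $\pi$. Thus $f=W$ and greedy policies are optimal. □

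We now prove the inequality on which the main theorem rests.

**Lemma 3.2.** *If $n,a,b$ are state vectors with $n\le a+b$, then*
$$W(n)\le W(a)+W(b). \tag{3.4}$$

*Proof.* Since $W$ is bounded, there is a least $\delta\ge0$ such that $W(n)\le W(a)+W(b)+\delta$ for all such triples.

Consider a triple with $W(n)>0$, and choose $u\in\mathbb{U}(n)$ with $W(n)=Q^u(n,W)$. One of $a,b$ contains a project in state $u$, and by symmetry we may assume that $a$ does. For every $\xi$ we have $n-e(u)+\xi\le(a-e(u)+\xi)+b$, so
$$W(n-e(u)+\xi)\le W(a-e(u)+\xi)+W(b)+\delta.$$
By (3.2) and (3.3),
$$W(n)\le Q^u(a,W)+\alpha\big(W(b)+\delta\big)\le W(a)+W(b)+\alpha\delta.$$
The resulting bound on $W(n)$ also holds when $W(n)=0$. Therefore $\delta\le\alpha\delta$, and $\delta=0$. □

## 4 State-by-state Retirement Policy

The following notion is that of Yu [12, Definition 4.1].

**Definition 4.1.** *A policy is of* state-by-state retirement (SSR) *type if there are index functions $g^u:\mathbb{N}^{|\mathbb{X}|}\to\mathbb{R}$ for which the following hold at every stage, with $n$ the current state vector.*

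*(1) If $u\in\mathbb{U}(n)$ and $g^u(n^u)\le M$, then state $u$ is not played at this or any later stage.*

*(2) If $g^u(n^u)>M$ for some $u\in\mathbb{U}(n)$, then some project is played.*

We take as the index of $u$ the value of starting with a single project in state $u$:
$$g^u\equiv V(e(u))=M+W(e(u)). \tag{4.1}$$

**Theorem 4.1.** *An optimal SSR policy exists. In fact, every greedy policy is optimal and is of SSR type for the indices (4.1).*

*Proof.* Greedy policies exist and are optimal by Theorem 3.1, so it remains to check the two conditions.

(1) Suppose that a greedy policy plays $u$ at some state vector $n$. Lemma 3.2 gives $W(n-e(u)+\xi)\le W(\xi)+W(n)$ for every $\xi$. By (3.2) and (3.3),
$$0<W(n)=Q^u(n,W)\le Q^u(e(u),W)+\alpha W(n)\le W(e(u))+\alpha W(n).$$
Thus $W(e(u))\ge(1-\alpha)W(n)>0$, that is, $g^u>M$. So a state with $g^u\le M$ is never played.

(2) Suppose that $u\in\mathbb{U}(n)$ and $g^u>M$. Since $e(u)\le n+\mathbf 0$, Lemma 3.2 gives $W(n)\ge W(e(u))>0$. So a greedy policy does not retire. □

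**Remark.** *Neither the form of $\xi$ nor the product form of $\rho^u$ was used. The same proof applies when the project played is replaced by any random finite collection of projects whose nominal law depends on its state. It also applies to any nonnegative penalty that vanishes at the nominal law.*

## 5 Extension and Comparison

### 5.1 An Index Independent of the Retirement Reward

The index (4.1) depends on $M$, as does the one in [12]. This dependence can be removed by the usual device of Whittle [10, 11]. Write $V(n,m)$, $W_m$ and $T_m$ for $V(n)$, $W$ and $T$ when the retirement reward is $m$, and let
$$G(u)=\inf\{m:V(e(u),m)=m\}. \tag{5.1}$$

**Corollary 5.1.** *The number $G(u)$ is finite, and $G(u)\le M$ if and only if $W_M(e(u))=0$. Hence Theorem 4.1 holds for every $M$ with the same indices $g^u\equiv G(u)$.*

*Proof.* Let $m\le m'$. By (3.1), if $0\le f-h\le m'-m$, then
$$0\le T_mf-T_{m'}h\le(1-\alpha)(m'-m)+\alpha(m'-m)=m'-m.$$
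Iterating from $f=h=0$ gives $0\le W_m-W_{m'}\le m'-m$. So $W_m(e(u))$ is nonnegative, continuous and nonincreasing in $m$.

It vanishes for $m\ge B/(1-\alpha)$, because then $T_m0=0$. It is positive for $m<r(u)/(1-\alpha)$, because it is at least $r(u)-(1-\alpha)m$. Its zero set is therefore $[G(u),\infty)$ with $G(u)$ finite. □

### 5.2 The Index Proposed by Yu

Theorem 4.1 of [12] asserts the existence of an optimal SSR policy, and the argument given there uses a particular index [12, (4.1)]. In our notation, for $u\in\mathbb{U}(n)$ this index is
$$\begin{cases}\inf\{m:V^u(n^u,m)=m\}&\text{if }n\ne n^u,\\[2pt] M+Q^u(n^u,W)&\text{if }n=n^u.\end{cases} \tag{5.2}$$
The auxiliary function $V^u$ is subject to the conditions [12, (3.15), (3.16)], namely $V^u(\mathbf 0,m)\ge\max\{m,0\}$ and, for $n^u\neq\mathbf 0$,
$$V^u(n^u,m)=\max\Big\{m,\ \inf_{p\ll\rho^u}\Big(c(u,p)+\alpha\,\mathbb{E}_p\big[V^u\big((n-e(u)+\xi)^u,m\big)\big]\Big)\Big\}. \tag{5.3}$$

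Read literally, these conditions do not give a valid index. Let $\mathbb{X}=\{1,2\}$, $\alpha=1/2$ and $n=(1,1)$, with no arrivals. Suppose that a project switches to the other state whenever it is played, so that nature has no choice.

Take $r\equiv-1$ and $M=-3/2$. Then $\bar c\equiv-1/4$, so immediate retirement is the only optimal decision. But (5.3) gives $V^1(e(1),m)\ge-1$ for all $m$. The index of state 1 is thus at least $-1>M$, and condition (2) forces a play.

Changing the boundary condition to $V^u(\mathbf 0,m)=m$ does not help. Take instead $r(1)=0$, $r(2)=3$ and $M=1$. Then $V^1(e(1),m)=\max\{m,m/2\}$, so state 1 has index $0$ and is retired. A policy that never plays state 1 earns at most $7/2$, whereas playing the second project forever earns $4$.

The formula becomes correct when $V^u(n^u,m)$ is taken to be the value of the original problem started from the projects in state $u$.

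**Corollary 5.2.** *If $V^u$ is replaced by $V$, then in both cases the index (5.2) is at most $M$ if and only if $G(u)\le M$. Hence every greedy policy satisfies conditions (1) and (2) for this index as well.*

*Proof.* For $u\in\mathbb{U}(n)$ and every $m$, Lemma 3.2 gives
$$W_m(e(u))\le W_m(n^u)\le n(u)\,W_m(e(u)).$$
So $W_m(n^u)$ and $W_m(e(u))$ vanish together, and the first expression in (5.2) equals $G(u)$. By (3.3), the second is at most $M$ exactly when $W_M(n^u)=0$. By Corollary 5.1 this means $G(u)\le M$. □
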